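# Second Order Conditions of Optimality for Problems with Nondifferentiable Equality Constraints and a Vanishing Cost Gradient

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider the problem of minimizing $f(x)$ subject to $r(x)=0$ and $x\in\Omega\subset E^n$, where $r$ has $m$ components and $\Omega$ is approximated by a convex cone. For solutions at which $\nabla f$ vanishes, Polak and Messerli obtained a condition on the Hessian $H$ of $f$ that uses only the first derivative of $r$.

In this paper the derivative of $r$ is dispensed with. We first extend their theorem, for every convex cone, to continuous constraints approximated by a compact convex set of matrices. We then assume that $r$ is continuous and satisfies
$$\|r(\hat x+x)-Ax\|\le\|Bx\|+o(\|x\|),$$
and we find the strongest possible condition when the cone is a subspace. Under a normality assumption, without which there is no condition, $H$ can occur at a solution exactly when it is nonnegative on the zeros of a linear constraint or of an explicit "folded" constraint. This is equivalent to a test on the inertia of $H-\tau(A^TA-B^TB)$, $\tau\ge0$.

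For Lipschitz errors and no set constraint, the alternative persists in Hilbert space, up to an arbitrarily small loss. When the cone is an orthant and $m=3$, no algorithm decides which $H$ can occur.

## I. Introduction

Canon, Cullum and Polak [2] derived necessary conditions for nonlinear programming and discrete optimal control from a single problem. We state it without smoothness assumptions.

**1. Basic Problem:** Given $f:E^n\to E^1$, $r:E^n\to E^m$ with $m\ge1$, and $\Omega\subset E^n$, minimize $f(x)$ subject to $x\in\Omega$ and $r(x)=0$.

A solution will always mean a local solution. The set $\Omega$ enters through the following notion from [1, 2], written here with the scale factor absorbed into the domain of $\zeta$.

**2. Definition:** A convex cone $C$ is a *conical approximation* to $\Omega$ at $\hat x$ if, whenever $v_1,\dots,v_k\in C$ are linearly independent, there are an $\varepsilon>0$ and a continuous map
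$$\zeta:\operatorname{co}\{0,\varepsilon v_1,\dots,\varepsilon v_k\}\to\Omega-\hat x,\qquad \zeta(v)=v+o(\|v\|).$$

We write $H[x]=\langle Hx,x\rangle$ for a symmetric $H$. The main result of Polak and Messerli is the following.

**3. Theorem** [1, Theorem 7]: Let $\hat x$ solve (1), with $f\in C^2$, $r\in C^1$ and $\nabla f(\hat x)=0$. Put $H=f''(\hat x)$ and $A=r'(\hat x)$, and let $C$ be a conical approximation to $\Omega$ at $\hat x$. Then the ray $R=\{(-\beta,0):\beta\ge0\}$ misses the interior of $L=\{(H[h],Ah):h\in C\}$.

The theorem has content only if $A(C)=E^m$. Its substance is then that $H\ge0$ on $\overline C\cap\ker A$.

Later work has gone in several directions. Other degeneracies are treated with second derivatives of $r$ in [3, 4]. Data with Lipschitz gradients are treated in [5], and prox-regular costs in [6]. The conditions of [7, 8] admit nonconvex set constraints and generalized equations, and are expressed through tangent and normal sets to the nonsmooth objects. At first order, Halkin [9] needs only continuity of $r$ and differentiability at $\hat x$, and the derivative may even be replaced by a set of matrices [10, 11].

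Suppose now that such a set of matrices is all that is known about $r$. One might expect Theorem (3) to hold for some member of the set, as the multiplier rule does. It does not. Take
$$f(x)=x_3^2-x_1^2-x_2^2,\qquad r(x)=x_3-(x_1^2+x_2^2)^{1/2},\qquad \Omega=E^3.$$
The origin is a solution, and every generalized gradient of $r$ there is nonzero. Yet $H$ has two negative eigenvalues, so it is nonnegative on no plane.

We shall give a condition that covers such constraints and contains Theorem (3). Our main result, Theorem (11), concerns norm-bounded errors on a subspace. It shows that in this setting the fold seen in the example is the only new phenomenon, however many constraints there are and however irregular they may be. We know of no earlier result of this kind.

## II. A Second-Order Condition without a Derivative of the Constraint

Of the cost we assume only that, for some symmetric $H$,
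$$f(\hat x+x)\le f(\hat x)+\tfrac12H[x]+o(\|x\|^2).\tag{4}$$
Of the constraint we assume that, for some nonempty compact convex set $\mathcal A$ of $m\times n$ matrices,
$$r\text{ is continuous near }\hat x,\qquad \operatorname{dist}\big(r(\hat x+x),\{Mx:M\in\mathcal A\}\big)=o(\|x\|).\tag{5}$$
Every locally Lipschitz $r$ with $r(\hat x)=0$ satisfies (5), with $\mathcal A$ its generalized Jacobian at $\hat x$ [10, Section 2.6].

**6. Theorem:** Let $\hat x$ solve (1), let (4) and (5) hold, and let $C$ be a conical approximation to $\Omega$ at $\hat x$. Let $D$ be a cone generated by linearly independent vectors of $\overline C$, such that $M(D)=E^m$ for all $M\in\mathcal A$. Then there are $M\in\mathcal A$ and a nonzero $h\in D$ with $Mh=0$ and $H[h]\ge0$.

For $\mathcal A=\{A\}$ this yields Theorem (3), as is verified in the Appendix. The proof adapts the fixed point arguments of [1, 9, 11].

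Theorem (6) consists of infinitely many tests, one for each $D$. We next ask what they amount to, and whether they miss anything. For this purpose let $A$ be $m\times n$, let $B$ be $k\times n$, and assume
$$r\text{ is continuous near }\hat x,\qquad \|r(\hat x+x)-Ax\|\le\|Bx\|+o(\|x\|),\tag{7}$$
with Euclidean norms. This is (5) for $\mathcal A=\{A+\Delta B:\|\Delta\|\le1\}$, where $\|\Delta\|$ is the operator norm. The differentiable case is $B=0$. Put
$$G[x]=\|Ax\|^2-\|Bx\|^2.\tag{8}$$

Two families of constraints will serve as models. A *linear model* is
$$r_0(x)=(A+\Delta B)x,\qquad\|\Delta\|\le1.\tag{9}$$
A *folded model* is
$$r_0(x)=(A+\Delta B)x+\big(\|Bx\|^2-\|\Delta Bx\|^2\big)^{1/2}e,\qquad\|\Delta\|\le1,\quad\|e\|=1,\quad\Delta^Te=0.\tag{10}$$
Both have the form $Ax+g(Bx)$, with $g$ nonexpansive and $g(0)=0$. In (10), $g(u)=\Delta u+\|\Gamma u\|e$ with $\Gamma=(I-\Delta^T\Delta)^{1/2}$, and the two terms are orthogonal.

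**11. Theorem:** Let $V$ be a subspace of $E^n$ on which $G$ has $m$ positive eigenvalues. Let $\nu(\tau)$ be the number of negative eigenvalues of the form $H-\tau G$ on $V$. The following are equivalent.

(a) There are $f$, $r$, $\Omega$ for which $\hat x$ solves (1), conditions (4) and (7) hold, and the closure of some conical approximation to $\Omega$ at $\hat x$ contains $V$.

(b) For some linear or folded model $r_0$, we have $H[x]\ge0$ whenever $x\in V$ and $r_0(x)=0$.

(c) There is a $\Delta$ with $\|\Delta\|\le1$ such that either $H\ge0$ on $V\cap\ker(A+\Delta B)$, or, for some unit vector $e$ and some $\tau>0$,
$$H[x]-\tau\big(\|Ax\|^2-\|Bx\|^2\big)\ge0\quad\text{for all }x\in V\text{ with }(A+\Delta B)x\in\mathbb Re.\tag{12}$$

(d) Whenever $\tau\ge0$ and $\nu(\tau)>m$, there is a $\sigma>\tau$ with $\nu(\sigma)<m$.

Thus (b), (c) and (d) are necessary conditions, and nothing further about $H$ can be deduced from $A$, $B$ and $V$. Since the models are Lipschitz, this remains so if $r$ is known to be Lipschitz with generalized Jacobian in $\mathcal A$.

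The first alternative in (c) is the conclusion of Polak and Messerli on $V$, for a single matrix of $\mathcal A$. The second uses a single multiplier $\tau$, and holds on a subspace of codimension only $m-1$ in $V$. The use of the inertia along a pencil, as in (d), is familiar from the topology of quadratic inequalities [12].

**13. Remark:** The hypotheses exclude only cases in which there is no condition on $H$. Take $\Omega=\hat x+V$.

(i) If $G$ has fewer than $m$ positive eigenvalues on $V$, then (a) holds for every $H$.

(ii) Let $f\in C^2$. Suppose that $\nabla f(\hat x)$ does not vanish on $V$ and satisfies the first-order condition $\langle\nabla f(\hat x),x\rangle=\langle\lambda,(A+\Delta B)x\rangle$ on $V$, with $\|\Delta\|\le1$. Then $\hat x$ is a solution for some $r$ satisfying (7), whatever the Hessian of $f$ may be.

**14. Example:** Let $V=E^3$, $Ax=x_3$ and $Bx=(x_1,x_2)$. If $H=\operatorname{diag}(-a_1,-a_2,b)$ with $a_1,a_2>0$, then (d) holds exactly when $b\ge\max(a_1,a_2)$. Only the folded alternative is available here.

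Now let $H[x]=-3x_1^2-x_2^2+x_3^2+2x_1x_3$. For every $(x_1,x_2)$ there is an $x_3$ with $|x_3|\le\|Bx\|$ and $H[x]\ge0$, so eliminating $x_3$ does not rule out optimality. However, $\nu(\tau)=2$ for $0\le\tau<1$ and $\nu(\tau)=1$ for $\tau\ge1$. By (d), $\hat x$ is not a solution for any $r$ satisfying (7).

An exact test such as (d) cannot be had for general cones.

**15. Theorem:** Let $m=3$ and let $\Omega$ be the nonnegative orthant of $E^n$. No algorithm, given $n$ and rational $H$, $A$, $B$, decides whether $\hat x=0$ solves (1) for some $f$ and $r$ satisfying (4) and (7).

For such data the condition of Theorem (6) is decidable, by Tarski's theorem. On the orthant it is therefore necessary but not exact.

The alternative between linear and folded models does not depend on counting eigenvalues, and it survives with infinitely many constraints.

**16. Theorem:** Let $X$, $Y\ne\{0\}$ and $Z$ be real Hilbert spaces. Let $A:X\to Y$, $B:X\to Z$ and the symmetric operator $H$ be bounded, and let $A$ have a bounded right inverse $S$ with $\|BS\|<1$. Suppose that $\rho(x)=r(\hat x+x)-Ax$ satisfies, for each $\eta>0$,
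$$\|\rho(x)-\rho(x')\|\le\|B(x-x')\|+\eta\|x-x'\|$$
on some neighborhood of $0$. If $\hat x$ minimizes $f$ locally subject to $r=0$, and (4) holds, then for every $\varepsilon>0$ there is a linear or folded model on whose zeros $H[x]\ge-\varepsilon\|x\|^2$.

Conversely, if $H$ has this property, then $H+\varepsilon I$ is the Hessian at a solution of such a problem, for every $\varepsilon>0$.

As an application, consider the equilibrium constraint $v\in T(u)$, with $T$ maximal monotone. Put $x=(u,v)$, $Ax=u-v$ and $Bx=u+v$. By Minty's theorem [13], the graph of $T$, translated so that $\hat x=0$, is the zero set of $Ax+g(Bx)$ for a nonexpansive $g$. Theorems (11) and (16) therefore apply, with $G[x]=-4\langle u,v\rangle$. The resulting condition involves no derivative or tangent set of $T$.

## III. Conclusions

At a solution where the cost gradient vanishes, a second-order condition survives the loss of differentiability of the equality constraints. For norm-bounded errors on a subspace, under normality, we have found this condition exactly. Either the classical condition holds for one admissible matrix, or the inequality (12) holds on a subspace of one more dimension. For general convex cones our condition is only necessary, and already on the orthant no computable condition is exact.

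## References

1. E. Polak and E. J. Messerli, "Second Order Conditions of Optimality for Constrained Optimization Problems in Finite Dimensional Spaces," Memorandum ERL-M224, University of California, Berkeley, 1967.
2. M. Canon, C. Cullum and E. Polak, "Constrained Minimization Problems in Finite Dimensional Spaces," SIAM J. Control, Vol. 4, 1966, pp. 528-547.
3. E. J. Messerli and E. Polak, "On Second Order Necessary Conditions of Optimality," SIAM J. Control, Vol. 7, 1969.
4. A. V. Arutyunov, "Second-Order Conditions in Extremal Problems. The Abnormal Points," Trans. Amer. Math. Soc., Vol. 350, 1998.
5. J.-B. Hiriart-Urruty, J.-J. Strodiot and V. H. Nguyen, "Generalized Hessian Matrix and Second-Order Optimality Conditions for Problems with $C^{1,1}$ Data," Appl. Math. Optim., Vol. 11, 1984, pp. 43-56.
6. P. D. Khanh, V. V. H. Khoa, B. S. Mordukhovich and V. T. Phat, "Second-Order Subdifferential Optimality Conditions in Nonsmooth Optimization," arXiv:2312.16277.
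7. H. Gfrerer, J. J. Ye and J. Zhou, "Second-Order Optimality Conditions for Non-Convex Set-Constrained Optimization Problems," arXiv:1911.04076.
8. M. Benko, H. Gfrerer, J. J. Ye, J. Zhang and J. Zhou, "Second-Order Optimality Conditions for Optimization Problems with Generalized Equation Constraints," arXiv:2604.25044.
9. H. Halkin, "Implicit Functions and Optimization Problems without Continuous Differentiability of the Data," SIAM J. Control, Vol. 12, 1974, pp. 229-236.
10. F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.
11. H. J. Sussmann, "Generalized Differentials, Variational Generators, and the Maximum Principle with State Constraints," in *Nonlinear and Optimal Control Theory*, Lecture Notes in Math. 1932, Springer, 2008.
12. A. Agrachev and A. Lerario, "Systems of Quadratic Inequalities," Proc. London Math. Soc., Vol. 105, 2012.
13. G. J. Minty, "Monotone (Nonlinear) Operators in Hilbert Space," Duke Math. J., Vol. 29, 1962, pp. 341-346.
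14. Y. Yuan, "On a Subproblem of Trust Region Algorithms for Constrained Optimization," Math. Programming, Vol. 47, 1990, pp. 53-63.
15. J. J. Moré, "Generalizations of the Trust Region Problem," Optim. Methods Softw., Vol. 2, 1993, pp. 189-209.
16. M. Čadek, M. Krčál, J. Matoušek, L. Vokřínek and U. Wagner, "Extendability of Continuous Maps Is Undecidable," Discrete Comput. Geom., Vol. 51, 2014, pp. 24-66.
17. P. Franek and M. Krčál, "Robust Satisfiability of Systems of Equations," J. ACM, Vol. 62, 2015.

## Appendix: Proof of Theorems (6), (11), (15) and (16)

Throughout, $\hat x=0$ and $f(0)=0$.

### Theorem (6)

Let $v_1,\dots,v_k$ be the generators of $D$, and put $\Sigma=\operatorname{co}\{v_1,\dots,v_k\}$. Then $0\notin\Sigma$. By the hypothesis, compactness and the minimax theorem, there is a $\gamma>0$ such that
$$\max_{x\in\Sigma}\min_{M\in\mathcal A}\langle y,Mx\rangle>\gamma\quad\text{for all unit vectors }y\in E^m.\tag{17}$$

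Suppose first that all $v_i$ lie in $C$. A point $x$ that serves for $y$ in (17) also serves for nearby unit vectors. A partition of unity therefore gives a continuous map $\sigma$ from the unit sphere to $\Sigma$ with $\langle y,M\sigma(y)\rangle>\gamma$ for all $M\in\mathcal A$. Since $\Sigma$ is convex, $\sigma$ extends continuously to the unit ball.

For small $t>0$ the map $y\mapsto r(\zeta(t\sigma(y)))/t$ is continuous on the ball. By (5), its distance from $\mathcal A\sigma(y)$ tends to zero uniformly as $t\to0$. Its inner product with $y$ is thus positive on the sphere, and by Brouwer's theorem it has a zero $y_t$.

The points $x_t=\zeta(t\sigma(y_t))$ are feasible, and $x_t/t\to h\in\Sigma$ along a sequence $t\to0$. Now (5) gives $0\in\mathcal Ah$, while (4) and $f(x_t)\ge0$ give $H[h]\ge0$.

If the $v_i$ lie only in $\overline C$, approximate them by vectors of $C$. Linear independence and (17) persist, and the conclusion passes to the limit by compactness. ∎

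*Deduction of Theorem (3).* If $A(C)\ne E^m$, then $0$ is not interior to $A(C)$, and there is nothing to prove. Otherwise $\ker A$ meets the relative interior $\operatorname{ri}C$, so $\operatorname{ri}C\cap\ker A$ is dense in $\overline C\cap\ker A$.

Take $h\ne0$ in the former set, and a right inverse $S$ of $A$ with values in $\operatorname{span}C$. Let $y_0,\dots,y_m$ be the vertices of a small simplex with $0$ in its interior. The vectors $h+Sy_j$ lie in $C$ and are linearly independent. Their cone $D$ satisfies $A(D)=E^m$ and $D\cap\ker A=\mathbb R_+h$, so Theorem (6) gives $H[h]\ge0$.

Hence $H\ge0$ on $\overline C\cap\ker A$, and $L$ contains no nonzero point of $R$. In particular the origin is not interior to $L$ either.

### Three lemmas

We work in Hilbert spaces $X$, $Y\ne\{0\}$, $Z$, with bounded $A$, $B$, $H$. For a quadratic form $Q$, the notation $Q\ll0$ on a subspace means that $Q[x]\le-c\|x\|^2$ there for some $c>0$. The notation $Q\gg0$ means $-Q\ll0$.

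A *transversal* is the range $W$ of a bounded right inverse $S$ of $A$ with $\|BS\|<1$. We assume that one exists. For every transversal, $X=W\oplus\ker A$ and $G\gg0$ on $W$. The proofs pass through the following condition.

**18. Condition:** There are no transversal $W$, vector $v\notin W$ and number $\tau\ge0$ such that $H-\tau G\ll0$ on $W+\mathbb Rv$.

**19. Lemma:** Let $W=S(Y)$ be a transversal and $\theta=\|BS\|$.

(i) For every model $r_0$ and every $x$, there is a zero of $r_0$ within $\|S\|\,\|r_0(x)\|/(1-\theta)$ of $x$.

(ii) If $N$ is a closed complement of $W$ and $G\le0$ on $N$, then $N=\ker(A+\Delta B)$ for some $\Delta$ with $\|\Delta\|\le1$.

(iii) If $W'$ is a closed complement of such an $N$ and $G\gg0$ on $W'$, then $W'$ is a transversal.

*Proof.* (i) The map $y\mapsto y-r_0(x+Sy)=-Ax-g(Bx+BSy)$ is a contraction with constant $\theta$. It sends $0$ to $-r_0(x)$, so its fixed point has norm at most $\|r_0(x)\|/(1-\theta)$.

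(ii) The rule $\Delta Bx=-Ax$, $x\in N$, defines a contraction on $B(N)$. Extend it by continuity, and by zero on the orthogonal complement. Then $N\subset\ker(A+\Delta B)$. Equality holds because $(A+\Delta B)S=I+\Delta BS$ is invertible.

(iii) The operator $A+\Delta B$ maps $W'$ bijectively onto $Y$. For $w\in W'$ and $0\le t\le1$,
$$\|(A+t\Delta B)w\|\ge\|Aw\|-\|Bw\|\ge c\|w\|$$
with $c>0$. By the method of continuity, $A:W'\to Y$ is bijective. The same inequality shows that its inverse $S'$ has $\|BS'\|<1$. ∎

The next lemma is an operator relative of Yuan's lemma on two quadratic forms [14]. Its proof uses the standard devices of separation and simultaneous diagonalization.

**20. Lemma:** Let $X=W\oplus N$ with $W$ and $N$ closed. Let $P$, $Q$ be bounded quadratic forms with $P\ll0$ and $Q\ll0$ on $W$, and $P\ge0$ on $N$. Then at least one of the following holds.

(i) $Q+sP\ll0$ on $W+\mathbb Rv$, for some $s\ge0$ and some $v\notin W$.

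(ii) There is a bounded linear $T:N\to W$ with $P[v+Tv]\ge0$ and $Q[v+Tv]\ge0$ for all $v\in N$.

*Proof.* Suppose that (i) fails, and put $Q_t=(1-t)P+tQ$. We claim that
$$\max_{w\in W}Q_t[v+w]\ge0\qquad(v\in N,\ 0\le t\le1).\tag{21}$$
For $t=0$ take $w=0$. For $t>0$ the maximum is attained at some $w_0$, and $v+w_0$ is $Q_t$-orthogonal to $W$. A negative maximum would give $v\neq0$ and $Q_t\ll0$ on $W+\mathbb Rv$, which is (i).

Let $F\subset N$ be finite dimensional. Let $\mathcal K$ be the set of pairs $(P',Q')$ of forms on $F$ such that, for some linear $T:F\to W$,
$$P'[v]\le P[v+Tv],\qquad Q'[v]\le Q[v+Tv]\qquad(v\in F).$$
The right-hand sides are concave in $T$, so $\mathcal K$ is convex.

Suppose that $(0,0)\notin\overline{\mathcal K}$. Then there are symmetric $Z_0,Z_1$ with
$$\sup_{\mathcal K}\big(\operatorname{tr}Z_0P'+\operatorname{tr}Z_1Q'\big)<0.$$
They are positive semidefinite, because $P'$ and $Q'$ may be decreased freely. Diagonalizing them simultaneously by congruence, write
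$$Z_0=\sum_j(1-t_j)v_jv_j^T,\qquad Z_1=\sum_jt_jv_jv_j^T,$$
with linearly independent $v_j\in F$ and $t_j\in[0,1]$. The values $Tv_j$ can be chosen independently. The supremum therefore equals $\sum_j\max_wQ_{t_j}[v_j+w]$, which is nonnegative by (21). This is a contradiction.

Hence, for each $F$ and each $\eta\in(0,1]$, some $T$ makes both $P[v+Tv]$ and $Q[v+Tv]$ at least $-\eta\|v\|^2$ on $F$. Since $P\ll0$ on $W$, we have $\|T\|\le c$ with $c$ independent of $F$ and $\eta$. Extend $T$ by zero on the orthogonal complement of $F$ in $N$.

The ball $\|T\|\le c$ is compact in the weak operator topology. The inequalities just obtained define closed subsets of it, because continuous concave functions are weakly upper semicontinuous. These subsets have the finite intersection property, and a common point satisfies (ii). ∎

**22. Lemma:** If (18) holds, then for every $\varepsilon>0$ there is a linear or folded model on whose zeros $H[x]\ge-\varepsilon\|x\|^2$.

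*Proof.* Assume first that $B$ is bounded below. Suppose that we have a number $\tau\ge0$ and a transversal $W$ with
$$H-\tau G\ll0\quad\text{on }W.\tag{23}$$
Any transversal will do when $\tau$ is large. We shall either find the required model or lower $\tau$ by a fixed amount.

*First step.* Apply Lemma (20) to $W\oplus\ker A$, with $P=-G$ and $Q=H-\tau G$. Condition (18) excludes (i), so we obtain $T:\ker A\to W$. Put
$$N_a=\{v+aTv:v\in\ker A\}.$$
On $N_1$ we have $G\le0$ and $H-\tau G\ge0$. If $\tau=0$, Lemma (19)(ii) gives the required linear model.

Otherwise note that $G$ is convex along $W$, so that
$$G[v+aTv]\le-(1-a)\|Bv\|^2\qquad(0\le a\le1).$$
Fix $a<1$ close to $1$. On $N=N_a$ we then have $G\ll0$ and $H+\varepsilon I-\tau G\gg0$. By Lemma (19)(ii), $N=\ker(A+\Delta_0B)$ with $\|\Delta_0\|\le1$.

*Second step.* Apply Lemma (20) with the roles of $N$ and $W$ interchanged, and with $P=G$ and $Q=-(H+\varepsilon I-\tau G)$.

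In case (i), there are $s\ge0$ and $w\notin N$ such that $H+\varepsilon I-(\tau+s)G\ge0$ on $N+\mathbb Rw$. Let $e$ be the unit vector along $(A+\Delta_0B)w$, and put $\Delta=(I-ee^T)\Delta_0$. Then
$$N+\mathbb Rw=\{x:(A+\Delta B)x\in\mathbb Re\}.$$
Every zero of the folded model (10) lies in this subspace and satisfies $\|Ax\|=\|Bx\|$. Thus $H+\varepsilon I\ge0$ on these zeros, and we are done.

In case (ii), there is a $T':W\to N$ on whose graph $G\ge0$ and $H-\tau G\le-\varepsilon I$. Since $G$ is concave along $N$,
$$G[w+bT'w]\ge(1-b)G[w]\qquad(0\le b\le1).$$
For $b<1$ close to $1$, the graph $W'$ of $bT'$ therefore satisfies $G\gg0$ and $H-\tau G\le-\frac\varepsilon2I$. By Lemma (19)(iii) it is a transversal. So (23) holds with $W'$ and
$$\tau'=\max\{0,\ \tau-\varepsilon/(4\|G\|)\}.$$
After finitely many repetitions we either meet a folded model or reach $\tau=0$.

*General $B$.* Put $B_\delta x=(Bx,\delta x)\in Z\oplus X$. For small $\delta$ the norms $\|B_\delta S\|$ stay below a fixed number less than $1$. Condition (18) holds for $B_\delta$, because its transversals are transversals for $B$ and its form $G_\delta$ satisfies $G_\delta\le G$. So there is a model $r_\delta$ for $B_\delta$, with operator $\Delta=(\Delta',\Delta'')$, on whose zeros $H\ge-\frac\varepsilon2I$.

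Let $r_0$ be the model of the same type for $B$, with operator $\Delta'$ and, if it is folded, the same $e$. From $|\sqrt\alpha-\sqrt\beta|\le\sqrt{|\alpha-\beta|}$ we get
$$\|r_\delta(x)-r_0(x)\|\le c\sqrt\delta\,\|x\|\qquad(\delta\le1),$$
where $c$ depends only on $\|B\|$. By Lemma (19)(i), each zero $x$ of $r_0$ lies within $c'\sqrt\delta\,\|x\|$ of a zero of $r_\delta$, with $c'$ independent of $\delta$ and of the model. For small $\delta$ this gives $H[x]\ge-\varepsilon\|x\|^2$. ∎

### Theorem (11)

Apply the lemmas with $X=V$. The transversals are exactly the $m$-dimensional subspaces of $V$ on which $G$ is positive definite, so one exists. We prove
$$\text{(a)}\Rightarrow(18)\Rightarrow\text{(b)}\Rightarrow\text{(a)},\qquad\text{(b)}\Rightarrow\text{(c)}\Rightarrow\text{(d)}\Rightarrow(18).$$

*(a) implies (18).* Let $W=S(E^m)$, $v$ and $\tau$ violate (18). We may take $v\in\ker A$. For $\|\Delta\|\le1$, the invertible affine map
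$$y\mapsto(A+\Delta B)(v+Sy)=\Delta Bv+(I+\Delta BS)y$$
has its zero in the ball $\|y\|\le\|Bv\|/(1-\|BS\|)$. Choose a simplex with vertices $y_0,\dots,y_m$ that contains this ball in its interior. The cone generated by the vectors $v+Sy_j$ then satisfies the hypothesis of Theorem (6). We obtain a nonzero $h\in W+\mathbb Rv$ with $G[h]\le0\le H[h]$. This contradicts $(H-\tau G)[h]<0$.

*(18) implies (b).* Lemma (22) gives models $r_j$ with $H\ge-I/j$ on their zeros in $V$. Passing to a subsequence, we may assume that they are of one type and that their parameters converge. Then $r_j\to r_0$ pointwise, where $r_0$ is a model. By Lemma (19)(i), each zero of $r_0$ in $V$ is a limit of zeros of the $r_j$ in $V$. Hence $H\ge0$ there.

*(b) implies (a).* Take $f(x)=\frac12H[x]$, $r=r_0$ and $\Omega=C=V$.

*(b) implies (c).* Only a folded model needs attention. Put
$$N=V\cap\ker(A+\Delta B),\qquad F=\{x\in V:(A+\Delta B)x\in\mathbb Re\}.$$
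Note that $G\le0$ on $N$. On $F$ we have $Ax=-\Delta Bx+\langle e,Ax\rangle e$, and so
$$G[x]=\langle e,Ax\rangle^2-\big(\|Bx\|^2-\|\Delta Bx\|^2\big).$$
If $x\in F$ and $G[x]=0$, then $x$ or $-x$ is a zero of the model. Hence $H[x]\ge0$.

The subspace $F$ has codimension at most $m-1$ in $V$. It meets a transversal nontrivially, so $G$ takes a positive value on $F$. If $G\ge0$ on $F$, then $G=0$ on $N$, and the first alternative holds.

Otherwise $G$ is indefinite on $F$. We use Finsler's lemma in its semidefinite form [15]: if $G$ is indefinite and $H\ge0$ on the zeros of $G$, then $H-\tau G\ge0$ for some real $\tau$. If $\tau>0$, this is (12). If $\tau\le0$, it gives $H\ge\tau G\ge0$ on $N$.

*(c) implies (d).* We have $G\le0$ on $N=V\cap\ker(A+\Delta B)$, which has codimension $m$ in $V$. In the first alternative, it follows that $\nu(\tau)\le m$ for all $\tau\ge0$.

In the second, call the multiplier $\sigma$. Then $\nu(\sigma)<m$. For $\tau\ge\sigma$ we have $H-\tau G\ge0$ on $N$, and hence $\nu(\tau)\le m$. So any $\tau$ with $\nu(\tau)>m$ is smaller than $\sigma$.

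*(d) implies (18).* If $W$, $v$, $\tau$ violate (18), then $\nu(\tau)>m$. For every $\sigma>\tau$ the form $H-\sigma G$ is negative definite on $W$, so $\nu(\sigma)\ge m$. This contradicts (d). ∎

*Proof of Remark (13).* (i) Restrict $A$ and $B$ to $V$, and suppose that every $A+\Delta B$ with $\|\Delta\|\le1$ is onto. A nonzero pair $(\lambda,\mu)$ with $A^T\lambda+B^T\mu=0$ must then have $\|\lambda\|<\|\mu\|$, since otherwise $\Delta=\lambda\mu^T/\|\lambda\|^2$ gives $(A+\Delta B)^T\lambda=0$.

Thus, for the form $\|y\|^2-\|z\|^2$ on $E^m\times E^k$, the orthogonal complement of $\{(Ax,Bx):x\in V\}$ is negative definite. It follows that $G$ has $m$ positive eigenvalues on $V$.

Under the hypothesis of (i), therefore, some $\lambda\ne0$ is orthogonal to some $(A+\Delta B)(V)$. The constraint $r(x)=(A+\Delta B)x+\|x\|^2\lambda$ then has no zero in $V$ except the origin.

(ii) Here $\lambda\ne0$. Take $r(x)=(A+\Delta B)x-\|x\|^{3/2}\lambda$. On the feasible set, $f(x)=\|\lambda\|^2\|x\|^{3/2}+O(\|x\|^2)$. ∎

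### Theorem (15)

We use the following result [16, Theorem 1.1]. For a fixed triangulated 2-sphere $Y$, it is undecidable whether a simplicial map $\varphi:K_0\to Y$, given on a subcomplex of a finite simplicial complex $K$, extends continuously to $K$. The connection between this problem and the solvability of perturbed equations is due to Franek and Krčál [17]. We add an encoding of $K$ by a quadratic form on the orthant.

By Steinitz's theorem, realize $Y$ as the boundary of a rational convex polytope containing the origin of $E^3$. Scale it so that $2\le\|y\|\le M$ on $Y$, with $M$ an integer.

After barycentric subdivision, any pairwise adjacent vertices of $K$ span a simplex, and any simplex with all its vertices in $K_0$ belongs to $K_0$. The map $\varphi$ remains affine on simplices. Identify the vertices of $K$ with the coordinate vectors of $E^n$, so that $K$ lies in the standard simplex $\Sigma$.

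Let the $i$-th column of $A$ be $\varphi(i)$ if $i\in K_0$, and zero otherwise. With $\varepsilon=1/(4Mn)$, put
$$Bx=\sum_ix_i,\qquad H[x]=\sum_{i<j\text{ nonadjacent}}x_ix_j-\varepsilon^2(Bx)^2.$$
We show that suitable $f$ and $r$ exist if and only if $\varphi$ extends.

Suppose that they exist. Since $H=-\varepsilon^2$ on $K$, for small $t$ the map $x\mapsto r(tx)/t$ has no zero on $K$. On $K_0$ it differs from $\varphi$ by less than $2$, so it is homotopic to $\varphi$ in $E^3\setminus\{0\}$. The homotopy extension property, followed by radial projection onto $Y$, extends $\varphi$ to $K$.

Conversely, let $\Phi:K\to Y$ extend $\varphi$. For $x\in K$ put $s(x)=\sum_{i\in K_0}x_i$. When $s(x)>0$, let $\pi(x)\in K_0$ be obtained by deleting the other coordinates and dividing by $s(x)$. Then $Ax=s(x)\varphi(\pi(x))$. Put $s_0=1/(4M)$ and $u(x)=\min\{1,s(x)/s_0\}$, and define
$$r_1(x)=\max\{s(x),s_0\}\;\Phi\big((1-u(x))x+u(x)\pi(x)\big),$$
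the term with $\pi$ being zero when $s(x)=0$. This map is continuous and has no zero on $K$. It equals $Ax$ when $s(x)\ge s_0$, and $\|r_1(x)-Ax\|\le\frac12$ everywhere on $K$.

Let $U=\{x\in\Sigma:H[x]\le0\}$. For $x\in U$, the indices with $x_i>\varepsilon$ are pairwise adjacent. Normalizing the vector with coordinates $\max\{x_i-\varepsilon,0\}$ therefore gives a continuous map $p:U\to K$, and $\sum_i|p_i(x)-x_i|\le2n\varepsilon$. Hence $d(x)=r_1(p(x))-Ax$ has norm at most $1$ on $U$.

Extend $d$ continuously to $E^n$, with values in the unit ball. Put $r(x)=Ax+(Bx)\,d(x/Bx)$ when $Bx>0$, and $r(x)=Ax$ otherwise. Then $r$ satisfies (7), and $H>0$ at each of its nonzero zeros in the orthant. So the origin solves (1) with $f(x)=\frac12H[x]$. ∎

### Theorem (16)

By Lemma (22) it suffices to verify (18). Let $W=S(Y)$ be any transversal, and let $v\notin W$. Choose $\eta$ with $\|BS\|+\eta\|S\|<1$. For a large constant $c$ and all small $t>0$, the map
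$$y\mapsto-tAv-\rho(tv+Sy)$$
is a contraction of the ball $\|y\|\le ct$ into itself. Its fixed point $y_t$ gives a feasible point $x_t=tv+Sy_t\ne0$ in $W+\mathbb Rv$, and $x_t\to0$.

Since $\|Ax_t\|=\|\rho(x_t)\|\le\|Bx_t\|+o(\|x_t\|)$, we have $G[x_t]\le o(\|x_t\|^2)$. Optimality and (4) give $H[x_t]\ge-o(\|x_t\|^2)$. Thus $H-\tau G\ll0$ on $W+\mathbb Rv$ is impossible for $\tau\ge0$.

For the converse, take $f(x)=\frac12(H+\varepsilon I)[x]$, with the model as the constraint. ∎
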